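# Variable length Markov chains and tame sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dirichlet series $\Lambda(s)=\sum_w\pi(w)^s$ of a source governs the mean shape of its tries. We ask how regular this series can be for a stationary Variable Length Markov Chain (VLMC). We build a binary infinite comb whose series extends to the whole plane with $s=1$ as its only pole. Its tries on $n$ words have expected size $An+O(n^{-B})$ for every $B$. The series grows at most like $\exp(O(\log^3|\Im s|))$ in vertical strips, and no comb has a pole-free strip with a smaller exponent than $3$. We also prove that a VLMC is never strongly tame if its transition probabilities are bounded away from $1$, or if it has a renewal word. Nevertheless, we build a strongly tame VLMC, on eight letters and with some null transitions.

**Contents.** 1 Introduction. 2 Dirichlet series and counting functions. 3 Lower bounds for stationary variable length Markov chains. 4 Examples. 5 Some remarks and open problems.

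## 1 Introduction

A source assigns a probability $\pi(w)$ to every finite word $w$. The expected size and path length of a trie built on independent outputs of the source depend only on the series $\Lambda(s)=\sum_w\pi(w)^s$ (Clément, Flajolet and Vallée [8]). The pole at $s=1$ gives the main terms, and nonreal poles give oscillations. The most favourable sources are called *strongly tame*: their series has a simple pole at $1$, with the inverse of the entropy as residue, and is otherwise holomorphic and of polynomial growth in some half-plane $\Re s>1-\delta$.

Two families are well understood; see Roux and Vallée [13] for an overview. Memoryless sources and Markov chains on a finite alphabet are never strongly tame, because their poles lie on or approach the line $\Re s=1$. Flajolet, Roux and Vallée [10] locate these poles in the memoryless case. On the other hand, smooth expanding dynamical sources are strongly tame under the condition UNI, by the work of Dolgopyat [9], Baladi and Vallée [2], and Cesaratto and Vallée [7]. This condition expresses nonlinearity, and affine branches never satisfy it.

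Variable Length Markov Chains lie between the two families. Cénac, Chauvin, Paccaut and Pouyanne [4] show that a stationary VLMC is, up to reversal of words, a dynamical source with countably many affine pieces. With tries in view, they compute $\Lambda$ for two context trees, the infinite comb and the bamboo blossom. They observe on periodic data that the poles of a comb depend on arithmetic conditions. Later work treats suffix tries of combs [5] and stationary measures on general trees [6]. We know of no earlier result on how far the poles of a VLMC with an infinite tree can be pushed back.

We first give lower bounds. A VLMC is not strongly tame if its transition probabilities are bounded away from $1$, or if it has a renewal word (Theorem 5). This covers both trees of [4]. For a comb, a pole-free strip forces a residue larger than the inverse of the entropy, and growth at least $\exp(\gamma\log^3|\Im s|)$ along a sequence, for some $\gamma>0$ (Theorem 6).

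Two examples then show the limits of these bounds. The first is a comb whose series has **no pole other than $s=1$ in the whole plane**, and which attains the exponent $3$ (Theorem 7). The expected size of its tries is linear up to an error smaller than every power of $n$ (Corollary 10). The second, which we call the *ruler*, is a **strongly tame VLMC** on eight letters, with some null transitions (Theorem 11). By [4], it is a strongly tame dynamical source with countably many pieces, all affine.

In both examples we choose the probabilities of the words $0^n$ so that their contribution cancels the singularities produced by all the other words. Since the other words depend on this choice, a fixed point argument is needed. Broucke, Debruyne and Vindas [3] construct monotone functions that have a poor remainder although their transform has a single pole; here the function must also count the words of a stationary source. Insertion of delays is used by Akhavi, Paccaut and Vallée [1] to build sources of zero entropy.

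Section 2 fixes notation. Section 3 contains the lower bounds, Section 4 the two examples, and Section 5 some questions.

## 2 Dirichlet series and counting functions

We write $s=\sigma+it$. The letters $K$ and $\gamma$ denote positive constants that may change from line to line.

### 2.1 Words and sources

We follow [4]. A *context tree* on a finite alphabet is a saturated tree with at most countably many leaves, finite or infinite. Each leaf $c$, or *context*, carries a law $q_c$ on the alphabet. The VLMC reads its past backwards until it finds a context $c$, and draws the next letter from $q_c$. We always fix a stationary law $\pi$, and denote its entropy rate by $h$. Thus $\pi(w\alpha)=\pi(w)q_c(\alpha)$ whenever the reversed word $\overline c$ is a suffix of $w$.

Words of probability zero are ignored. Put
$$N(x)=\#\{w:\pi(w)\ge 1/x\},\qquad J(x)=\#\{w:\pi(w)=1/x\}.$$
In the half-plane of convergence,
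$$\Lambda(s)=s\int_0^\infty N(e^y)e^{-sy}\,dy.\tag{1}$$

**Definition 1 (Tameness).** The source has a *pole-free strip* if $\Lambda$ converges for $\sigma>1$ and, for some $A$ and $\delta>0$, the function $\Lambda(s)-A/(s-1)$ extends holomorphically to $\sigma>1-\delta$. It is *strongly tame* [13] if this holds with $A=1/h$ and with polynomial growth as $|t|\to\infty$.

By (1), an estimate $N(x)=x/h+O(x^{1-\gamma})$ implies strong tameness.

When $0$ is a letter, we write $\Lambda=\Lambda_0+G$ and $N=N_0+N_1$, where $\Lambda_0$ and $N_0$ account for the words $0^n$, $n\ge0$. If $G$ converges for $\sigma>1$, Perron's formula gives
$$\int_0^xN_1(u)\,du=\frac1{2\pi i}\int_{\sigma=b}G(s)\frac{x^{s+1}}{s(s+1)}\,ds,\qquad b>1.\tag{2}$$
Since $N_1$ is monotone, $N_1(x)$ lies between its means on $[x-x',x]$ and $[x,x+x']$. We call this *differencing with step $x'$*.

A word $v$ with $\pi(v)>0$ is a *renewal word* if $\pi(wvw')\pi(v)=\pi(wv)\pi(vw')$ for all $w,w'$.

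### 2.2 The infinite comb

The contexts of the comb are $0^n1$, $n\geq0$, and $0^\infty$. Assume that $N(x)$ is finite for all $x$. Then $\pi(0^\infty)=0$ and $1$ is a renewal word. Put
$$r_n=\pi(0^n),\qquad c_n=\frac{r_n-r_{n+1}}{\pi(1)},\qquad p_n=c_n-c_{n+1}.$$
Then $q_{0^n1}(0)=c_{n+1}/c_n$ when $c_n>0$, and $(p_n)$ is the law of the number of zeros between consecutive ones. Conversely, every strictly convex sequence with $r_0=1$ and $r_n\to0$ defines a stationary comb. With $C(s)=\sum c_n^s$ and $P(s)=\sum p_n^s$, the formula of [4, Section 4.1.3] reads
$$\Lambda_0(s)=\sum_{n\ge0}r_n^s,\qquad G(s)=\frac{\pi(1)^sC(s)^2}{1-P(s)}.\tag{3}$$
We have $C(1)=1/\pi(1)$ and $h=-\pi(1)P'(1)$. So $G$ has residue $1/h$ at $1$ whenever $C$ converges to the left of $1$.

### 2.3 Two elementary lemmas

**Lemma 2.** *Assume that $\Lambda$ converges for $\sigma>1$, and that on $1-\delta\le\sigma\le2$ the function $\Lambda(s)-A/(s-1)$ is holomorphic and bounded by $\Psi(t)=O(e^{|t|})$, with $\Psi\ge1$. Then, for $x,T\ge1$,*
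$$\frac{J(x)}x\le\sum_w\pi(w)e^{-T^2\log^2(x\pi(w))/2}\le\frac KT+Kx^{-\delta}\int_{\mathbb R}\Psi(Tu)e^{-u^2/2}\,du .$$

PROOF. The sum equals $\frac1{iT\sqrt{2\pi}}\int_{\Re z=1}\Lambda(1+z)\,x^ze^{z^2/(2T^2)}dz$. Move the line to $\Re z=-\delta$. The pole contributes $\sqrt{2\pi}A/T$. ∎

**Lemma 3.** *Let $\mu>0$ satisfy $|\mu'|,|\mu''|\le\eta\mu$ on a right half-line, with $\eta\le1/2$. Then $M(x)=x\mu(\log x)$ increases to infinity, and $\rho=1/M^{-1}$ satisfies*
$$u\rho(u)=\mu(\log M^{-1}(u)),\qquad \frac{u\rho'(u)}{\rho(u)}=-1+O(\eta),\qquad \frac{u^2\rho''(u)}{\rho(u)}=2+O(\eta).$$

PROOF. Write $\rho=e^{-y}$ and $z=\log u=y+\log\mu(y)$. Then $y_z=1+O(\eta)$ and $y_{zz}=O(\eta)$. The two ratios equal $-y_z$ and $y_z^2+y_z-y_{zz}$. ∎

## 3 Lower bounds for stationary variable length Markov chains

The obstruction in this section is that very many words share exactly the same probability.

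### 3.1 General context trees

**Lemma 4.** *Assume that $N(x)<\infty$ for all $x$, and let $v$ be a renewal word. Let $b$ run over the nonempty words such that $v$ occurs in $vb$ as a prefix, as a suffix and nowhere else. Put $p_b=\pi(vb)/\pi(v)$. For every large $m$, there is $x$ with $\log x\ge\gamma m$ and*
$$J(x)\ge\pi(v)\,x\prod_b(1+mp_b)^{-K}.$$

PROOF. By recurrence, $\sum p_b=1$. No $p_b$ equals $1$, since otherwise all the words $vb^k$ would have probability $\pi(v)$.

Consider the words $vb_1\cdots b_M$ in which each $b$ is used exactly $\lfloor mp_b\rfloor$ times. They are distinct and have a common probability $1/x$, with $\log x\ge\gamma m$. Their total mass is $\pi(v)$ times a multinomial probability.

A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Hence this probability is at least $\prod_b\mathbf P(\mathrm{Poi}(mp_b)=\lfloor mp_b\rfloor)$. Finally, $\mathbf P(\mathrm{Poi}(\lambda)=\lfloor\lambda\rfloor)\ge(1+\lambda)^{-K}$, directly for $\lambda<1$ and by Stirling's formula for $\lambda\geq1$. ∎

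**Theorem 5.** *Consider a stationary VLMC on a finite alphabet, with $N(x)<\infty$ for all $x$. Assume that*

*(i) it has a renewal word, or*

*(ii) $\theta=\sup_{c,\alpha}q_c(\alpha)<1$.*

*Then, for every $\varepsilon>0$, there are arbitrarily large $x$ with $J(x)\ge x^{1-\varepsilon}$. In particular, the source has no pole-free strip with polynomial growth, and is not strongly tame.*

PROOF. The last assertion follows from the first, by Lemma 2 with $T$ a small power of $x$. In case (i), apply Lemma 4: by dominated convergence, $\sum_b\log(1+mp_b)=o(m)$.

In case (ii), we may assume $\varepsilon<1$. Fix $\lambda\in(\theta^\varepsilon,1)$, and $k$ such that $\sum_{i\ge1}(\theta/\lambda)^{k+i}\le1-\lambda$. Enumerate the infinite contexts, and let $u_i$ be the prefix of length $k+i$ of the $i$-th one. Let $z_n$ be the total mass of the words of length $n$ that contain no $\overline{u_i}$.

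We show that $z_{n+1}\ge\lambda z_n$, by an induction familiar in pattern avoidance (compare Miller [11] and Rosenfeld [12]). If the first forbidden factor of a word ends at position $n+1$, the word consists of an allowed word followed by some $\overline{u_i}$. Therefore
$$z_n-z_{n+1}\le\sum_{i:\,k+i\le n+1}z_{n+1-k-i}\,\theta^{k+i}\le z_n\sum_{i\geq 1}(\theta/\lambda)^{k+i}\le(1-\lambda)z_n.$$
Thus $z_n\ge\lambda^n$.

The nodes of the context tree having no $u_i$ as a prefix form a tree without infinite branch. By König's lemma, its height is less than some $m$. In an allowed word, every letter after the $m$-th is therefore drawn from a context of length less than $m$. The probability of an allowed word of length $n$ is determined by its first $m$ letters and by the number of uses of each of finitely many pairs $(c,\alpha)$. So it takes $O(n^K)$ values.

One of these values, say $1/x$, carries mass at least $\gamma\lambda^nn^{-K}$. Since $x\ge\theta^{-n}$, we get $J(x)/x\ge\theta^{\varepsilon n}\ge x^{-\varepsilon}$ for large $n$. ∎

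Case (i) includes the comb and the bamboo blossom. In the latter, no context extends past a factor $00$ or $11$. When $N$ is finite, one of these two words has positive probability, and it is then a renewal word.

### 3.2 Combs

**Theorem 6 (Lower bounds for a comb).** *Consider a stationary infinite comb.*

*(i) If $N(x)=O(x)$, then $J(x)\ge x\exp(-K(\log x)^{1/3})$ for arbitrarily large $x$.*

*(ii) If the comb has a pole-free strip, then $A>1/h$ and $\sum_n\pi(0^n)=\infty$.*

*(iii) If the comb has a pole-free strip, then for every small $\delta>0$,*
$$\limsup_{t\to\infty}\ \max_{1-\delta\le\sigma\le2}\frac{\log|\Lambda(\sigma+it)|}{\log^3t}>0.$$

PROOF. (i) We have $r_n\le K/(n+1)$. As $(c_n)$ is monotone, $c_n\le K/(n+1)^2$. By concavity on each block $2^k\le n+1<2^{k+1}$,
$$\sum_n\log(1+mp_n)\le\sum_{k\ge0}2^k\log(1+Km8^{-k})=O(m^{1/3}).$$
Apply Lemma 4 with $v=1$.

(ii) Convergence for $\sigma>1$ gives $r_n\le n^{-1+o(1)}$, hence $c_n\le n^{-2+o(1)}$. So $C$ and $P$ converge for $\sigma>1/2$. The function $\Lambda_0=\Lambda-G$ has at most a simple pole at $1$, with residue $A-1/h\ge0$. It suffices to show that this residue is not zero.

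If it were zero, Landau's theorem on series with nonnegative coefficients would make $\Lambda_0$ converge to the left of $1$. Then $1$ would be the only pole of $G$ in some half-plane $\sigma>1-\gamma$. By simultaneous Diophantine approximation, there are $t_k\to\infty$ such that $P(s+it_k)\to P(s)$ and $C(s+it_k)\to C(s)$ locally uniformly. Hurwitz's theorem gives $s_k\to1$ with $P(s_k+it_k)=1$. Since $C(s_k+it_k)\to C(1)\neq0$, these points are poles of $G$, a contradiction.

(iii) Otherwise, Lemma 2 applies with $\Psi(t)=K_\varepsilon\exp(\varepsilon\log^3(2+|t|))$ for every $\varepsilon>0$. Its upper bound is then
$$O_\varepsilon\big(1/T+x^{-\delta}\exp(4\varepsilon\log^3T)\big).$$
With $T=1$, we see that $O(x)$ words satisfy $|\log(x\pi(w))|\le1$, so $N(x)=O(x)$. With $\log T=(\delta\log x/(8\varepsilon))^{1/3}$, we get $J(x)=O_\varepsilon(x/T)$. For small $\varepsilon$, this contradicts (i). ∎

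## 4 Examples

### 4.1 A comb with a single pole

**Theorem 7.** *Let $\kappa>0$, and prescribe finitely many values $q_{0^n1}(0)\in(0,1)$, $n<n_0$. These data extend to an infinite comb, with positive transition probabilities and a unique stationary law, such that*
$$\Lambda(s)=s\left(\frac A{s-1}+F(s)\right),\qquad A=\frac1h+\kappa,$$
*where $F$ is entire. In every vertical strip of finite width, $|F(s)|\le\exp(K\log^3(2+|t|))$, with $K$ depending on the strip. Moreover,*
$$N(x)=Ax+O\big(x\exp(-\gamma(\log x)^{1/3})\big).$$

By Theorem 6, the exponents $3$ and $1/3$ are optimal, and $\kappa=0$ is impossible.

#### 4.1.1 Stationary probability measures

We build a family of combs, indexed by a function $E$ that controls $N_0$.

**A reference comb.** The data fix $1=c_0>\dots>c_{n_0}>0$. Take a large odd $n_1$, and choose $c_{n_0}>c_{n_0+1}>\dots>c_{n_1-1}>c_{n_0}/2$. Put
$$S=\frac{\sum_{n<n_1}c_n}{1-\kappa/n_1}\le2n_1,\qquad c_n=\frac{\kappa S}{n(n+1)}\quad(n\ge n_1).$$
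For large $n_1$, this sequence is strictly decreasing, with sum $S$. Denote by $r_n^\circ$ and $p_n^\circ$ the quantities attached to this comb. Then $r_n^\circ=\kappa/n$ for $n\ge n_1$, and $p_n^\circ\asymp(n+1)^{-3}$.

**Lemma 8.** *Let $\eta>0$. There are numbers $p_n^*$, for odd $n\ge n_1$, with $|\log(p_n^*/p_n^\circ)|\le\eta$ and the following property. For every $\tau>0$, there is $\gamma>0$ such that*
$$\sum_np_n^*\big(1-\cos(t\log p_n^*)\big)\ge\frac{\gamma}{\log^2(2+|t|)}\qquad(|t|\ge\tau).$$

PROOF. Take the numbers $\log(p_n^*/p_n^\circ)$ independent and uniform on $[-\eta,\eta]$. For $t\ge2/\eta$, each cosine has mean at most $1/2$. Let $\Sigma_m(t)$ be the sum of $1-\cos(t\log p_n^*)$ over the $m$ odd integers $n\in(m,3m]$. By Hoeffding's inequality, $\mathbf P(\Sigma_m(t)<m/4)\le e^{-m/32}$.

The function $\Sigma_m$ is $O(m\log m)$-Lipschitz. A grid of mesh $e^{-m/100}$ and the Borel–Cantelli lemma show that, almost surely, $\Sigma_m\ge m/5$ on $[2/\eta,e^{m/100}]$ for all large $m$. The weights $p_n^*$ of these terms are of order $m^{-3}$, so the bound holds for large $|t|$. Almost surely, two of the numbers $\log p_n^*$ have an irrational ratio. The sum in the lemma is then positive for $t\ne0$, and continuity handles the remaining values of $t$. ∎

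**The family.** Fix a small $\eta$, numbers $p_n^*$ as in Lemma 8, and $y_0\geq 0$ with $\kappa e^{y_0}\ge n_1+1$. Let $\mathcal K$ be the set of $E\in C^2(\mathbb R)$ such that $E=0$ on $(-\infty,y_0]$, the functions $E,E',E''$ are bounded by $\eta$, and $E''$ is $\eta$-Lipschitz. This set is convex, and compact for local $C^2$ convergence.

For $E\in\mathcal K$, put $M(x)=x(\kappa+E(\log x))$ and $\rho=1/M^{-1}$. Set $r_n=r_n^\circ$ for $n<n_1$. For odd $n\ge n_1$, set
$$r_n=\rho(n),\qquad r_{n+1}=\tfrac12\big(\rho(n)+\rho(n+2)-p_n^*/S\big).$$

We have $\rho(u)=\kappa/u$ for $u\le n_1+1$. By Lemma 3, $\rho''(u)=2\kappa u^{-3}(1+O(\eta))$. Hence $r_{n+1}-\rho(n+1)=O(\eta n^{-3})$ for odd $n\geq n_1$, and
$$p_n=S(r_n-2r_{n+1}+r_{n+2})=p_n^\circ(1+O(\eta))\qquad(n\ge0).$$
The constants depend only on the reference comb. We take $\eta$ so small that $p_n^\circ/2\le p_n\le2p_n^\circ$.

Then $(r_n)$ is strictly convex and tends to $0$, so it defines a stationary comb with the prescribed data and $\pi(1)=1/S$. With $q_{0^\infty}(0)=1/2$, its stationary law is unique [4, Section 4.1.1]. By construction, $p_n=p_n^*$ for odd $n\ge n_1$. By monotonicity of $(r_n)$,
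$$N_0(x)=M(x)+O(1).\tag{4}$$

#### 4.1.2 Dirichlet series

For the comb attached to $E$, put
$$R_E(y)=e^{-y}N(e^y)-\frac1h-\kappa-E(y),\qquad y\ge0.$$

**Lemma 9.** *There are $K,a>0$, independent of $E\in\mathcal K$, such that $|R_E(y)|\le K\exp(-5ay^{1/3})$. If $E_k\to E$ in $\mathcal K$, then $R_{E_k}\to R_E$ almost everywhere.*

PROOF. All bounds here are uniform in $E$. The functions $C$ and $P$ and their first two derivatives are bounded on $\sigma\ge3/4$, and $-P'(1)\ge\gamma$. So $G(s)-1/(h(s-1))$ is holomorphic and bounded in a fixed disc around $1$.

Lemma 8 bounds $\Re(1-P(1+it))$ from below. Together with the bound on $P'$, and with $|P(s)|\le P(\sigma)$, this gives $|1-P(s)|\ge\gamma/\log^2(2+|t|)$ outside the disc, in the region
$$1-\gamma/\log^2(2+|t|)\le\sigma\le2.$$
Move the line in (2) to the left boundary of this region, and split the integral at $\log|t|=(\log x)^{1/3}$. We obtain
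$$\int_0^xN_1(u)\,du=\frac{x^2}{2h}+O\big(x^2e^{-2\gamma(\log x)^{1/3}}\big).$$
Differencing with step $xe^{-\gamma(\log x)^{1/3}}$, together with (4), proves the first assertion.

Each $\pi(w)$ is continuous in $E$, and so is $h$ by dominated convergence. If $N(x)$ counts a word, it counts all its prefixes, so the word has length at most $N(x)\le Kx$. Thus the counting functions converge at every $x$ that is not of the form $1/\pi(w)$ for the limit comb. ∎

PROOF OF THEOREM 7.

**Step 1. Filters.** Write $\hat u(z)=\int u(y)e^{-zy}dy$. Choose a smooth probability density $u$ supported in $[-1,1]$, with $0\le\hat u\le1$ on the imaginary axis. The convolution square of an even bump will do. Put $T_j=\exp(aj^{1/3})$, and define $k_j$ by
$$\hat k_j(z)=1-\big(1-\hat u(z/T_j)\big)^j.$$
The function $k_j$ is real, smooth and supported in $[-j/T_j,j/T_j]$, which lies in $[-1,1]$ for large $j$. Since $0\le\hat k_j(it)\le j\,\hat u(it/T_j)$, Fourier inversion gives $\|k_j^{(r)}\|_\infty\le KjT_j^4$ for $0\le r\le3$.

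**Step 2. A fixed point.** Let $R_{E,j}=R_E\mathbf 1_{[j,j+1)}$. By Lemma 9, its $L^1$ norm is at most $KT_j^{-5}$. So $R_{E,j}*k_j$ is supported in $[j-1,j+2]$ and has $C^3$ norm at most $Kj/T_j$. For large $j_0$, the map
$$E\longmapsto-\sum_{j\ge j_0}R_{E,j}*k_j$$
therefore sends $\mathcal K$ into itself. It is continuous by Lemma 9 and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $E$. For the corresponding comb, writing $R_j=R_{E,j}$,
$$e^{-y}N(e^y)-A=R_E(y)+E(y)=\sum_{j<j_0}R_j(y)+\sum_{j\ge j_0}(R_j-R_j*k_j)(y).$$
The estimate on $N$ follows from the bounds above.

**Step 3. Continuation.** By (1), for $\Re z>0$,
$$\frac{\Lambda(1+z)}{1+z}-\frac Az=\sum_{j<j_0}\hat R_j(z)+\sum_{j\ge j_0}\hat R_j(z)\big(1-\hat u(z/T_j)\big)^j.$$
Each term is entire. On a strip $|\Re z|\le B$, we have
$$|\hat R_j(z)|\le Ke^{B(j+1)},\qquad|1-\hat u(z/T_j)|\le\min\big(1+e^B,\ e^B|z|/T_j\big).$$
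The terms with $T_j\ge e^{2B+1}|z|$ are thus $O(e^{-j})$. The other terms have $j=O(\log^3(2+|z|))$, and each is at most $e^{O(j+1)}$. The series converges locally uniformly on $\mathbb C$, with the required bound. ∎

#### 4.1.3 Tries

Let $S_n$ and $L_n$ be the expected number of internal nodes and the expected path length of the trie built on $n$ independent infinite words from the source.

**Corollary 10.** *For the comb of Theorem 7, there is a constant $A'$ such that, for every $B>0$,*
$$S_n=An+O(n^{-B}),\qquad L_n=An\sum_{k=1}^{n-1}\frac1k+A'n+O(n^{-B}).$$

PROOF. By [13, Theorem 1], $S_n$ and $L_n$ equal $\sum_{k=2}^n(-1)^k\binom nk\varpi(k)$, with $\varpi(s)=(s-1)\Lambda(s)$ and $\varpi(s)=s\Lambda(s)$ respectively. By residues, they are the integrals
$$\frac1{2\pi i}\int_{\sigma=3/2}\frac{\varpi(s)}{s(s-1)}\,\Pi_n(s)\,ds,\qquad\Pi_n(s)=\prod_{k=2}^n\frac k{k-s}.$$
Move the part $|t|\le n$ of the line to $\sigma=-B$. Since $|\Pi_n(s)|\le n!/|t|^{n-1}$, the horizontal segments and the parts $|t|\ge n$ are exponentially small.

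On the new vertical segment, $|\Pi_n(s)|\le Kn^{-B}2^{-|t|/2}$. Indeed $\Pi_n(-B)=O(n^{-B})$, and each factor with $k+B\le|t|$ is smaller than at $t=0$ by a ratio at least $\sqrt2$. This segment contributes $O(n^{-B})$.

The only pole crossed is $s=1$, where $\Pi_n(1)=n$ and $\Pi_n'(1)=n\sum_{k<n}1/k$. ∎

### 4.2 The ruler

**Theorem 11.** *There is a stationary VLMC on eight letters, with entropy $h>0$, such that $N(x)=x/h+O(x^{1-\gamma})$ for some $\gamma>0$. In particular, it is strongly tame.*

The proof of Theorem 5 suggests that long contexts should be unavoidable. We impose them by the ruler sequence of 2-adic valuations. Three further ingredients are used. *Checks*, drawn from long contexts, remove the singularities with large imaginary part. *Repeated signs* make $N_1(x)$ fall short of $x/h$ by a regular amount. *Runs of zeros* fill this deficit.

#### 4.2.1 Stationary probability measures

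Let $\mathcal P$ be the set of nonincreasing sequences $(c_a)_{a\ge0}$ with
$$c_0=1,\quad c_1=\tfrac12,\quad c_2=\tfrac16,\quad c_3=\tfrac1{12},\quad 0\le c_a\le a^{-2}\ \ (a\ge4).$$
It is convex, and compact for the product topology. Fix an element of $\mathcal P$, and define $p_a=c_a-c_{a+1}$, $C(s)$ and $P(s)$ as for a comb. **All estimates below are uniform on $\mathcal P$.** We also need functions $\xi_j:\{\pm1\}^{2^j-1}\to[0,1/2]$, $j\ge1$, which will be chosen in Lemma 12.

We define random variables indexed by $n\in\mathbb Z$. The basic random choices in the first four items are independent.

- Let $\omega$ be a uniform 2-adic integer, and $v_n$ the 2-adic valuation of $n+\omega$.
- The $g_n$ are i.i.d. with law $(p_a)$.
- The $d_n$ are i.i.d. uniform signs.
- Put $Q_k=2^{50(k+1)}$. Attach an independent uniform sign to each pair $(k,\text{ class modulo }Q_k)$, and let $e_n$ be the sign of $(v_n,\ n\bmod Q_{v_n})$. Thus $e_n=e_{n-Q_{v_n}}$.
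- Given all this, the *checks* $b_n$ are independent signs with means $\theta_n$. If $v_n\le1$, then $\theta_n=0$. If $v_n=j+1\ge2$, then
$$\theta_n=d_{n-2^j+1}\ \xi_j(d_{n-2^j+2},\dots,d_n).$$

In the last case, call the integer interval $D_n=(n-2^j,n]$ the *domain* of $n$. Domains are dyadic intervals for the origin $-\omega$, so any two are nested or disjoint. Their left ends are distinct, since $v_{n-2^j}=j$ allows us to recover $n$.

The eight letters are $0$, $1$, four letters $[d,e]$ and two letters $[b]$. Concatenate the blocks
$$1^{v_n}\,[d_n,e_n]\,0^{g_n}\,[b_n],\qquad n\in\mathbb Z.$$
They form a stationary sequence, with mean length $\beta=2+C(1)$. Let $\pi$ be the associated stationary law of letters: $\beta\pi(w)$ is the expected number of occurrences of $w$ per block. In particular,
$$\pi(0^n)=\beta^{-1}\sum_{a\ge n}c_a\qquad(n\ge1).\tag{5}$$

**This process is a VLMC.** Let $n$ be the index of the block of the next letter. Suppose that the past ends with $[b]1^k$, $k\geq0$. If $v_{n-2^k}=k$, then $v_n>k$ and the next letter is $1$. Otherwise it is $[d,e_{n-Q_k}]$, with $d$ uniform. Suppose now that the past ends with $[d,e]0^a$. The next letter is $0$ with probability $c_{a+1}/c_a$. Otherwise it is a check with mean $\theta_n$.

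To find a context, read the past backwards, and let $k$ be the number of ones read before the first letter $[b]$. Stop when $Q_k+1$ letters $[d,e]$ have been read, or earlier if the syntax of the blocks is violated. The word read determines the transition. An infinite branch respects the syntax and has finitely many letters $[d,e]$, so it ends with $0^\infty$ or $1^\infty$. There are countably many such branches, and they have probability zero. On contexts of probability zero, choose $q_c$ arbitrarily.

Adding the negative logarithms of the transition probabilities along block $n$ gives
$$X_n=-\log p_{g_n}+2\log2-\log(1+b_n\theta_n).$$
Hence $h=H/\beta$, where $H=\mathbf EX_n\in[\log2,K]$.

#### 4.2.2 Dirichlet series

For fixed $\omega$ and a finite interval $V\subset\mathbb Z$, put
$$Z_V(s)=\mathbf E_d\prod_{n:\,D_n\subset V}\varphi_s(\theta_n),\qquad\varphi_s(\theta)=\frac{(1+\theta)^s+(1-\theta)^s}2,$$
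where $\mathbf E_d$ averages over the signs $d_n$.

**Lemma 12.** *There are functions $\xi_j$ and a number $t_0$ such that, for all $\omega$ and $V$,*
$$|Z_V(s)|\le|t|^{1/8}\,2^{(|\sigma-1|-1/320)|V|}\qquad(|\sigma-1|\le\tfrac12,\ |t|\ge t_0).$$

PROOF. In this proof, replace $\varphi_s$ by $2^{-|\sigma-1|}\varphi_s$. This function has modulus at most $1$ and is $2$-Lipschitz in $s$. It suffices to prove $|Z_V|\le|t|^{1/8}2^{-|V|/320}$ for the modified quantities.

By independence, $Z_V$ is the product of the $Z_D$ over the domains $D$ that are maximal in $V$. The value of $Z_D$ depends only on the length $2^j$ of $D$; call it $Y_j$. For $\omega=0$, put $A_j=Z_{[1,2^j]}$ and $F_j=Z_{[1,2^j-1]}$. Cutting after $2^j$ gives
$$A_{j+1}=A_jY_j,\qquad F_{j+1}=A_jF_j.\tag{6}$$

Choose all values of all the $\xi_j$ independently and uniformly in $[0,1/2]$. The mean of $\varphi_s$ at such a value is
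$$m(s)=2^{-|\sigma-1|}\int_{1/2}^{3/2}u^s\,du=O(1/|t|).$$
Let $L=2^j$. As $\varphi_s$ is even, $Y_j=\mathbf E_d[\varphi_s(\xi_j(d_2,\dots,d_L))\,U]$. Here $|U|\le1$, $\mathbf E_dU=F_j$, and $U$ involves only the $\xi_i$ with $i<j$. Given these $\xi_i$, the difference $Y_j-mF_j$ is an average of $2^{L-1}$ independent centred variables of modulus at most $2$. By Hoeffding's inequality, its modulus exceeds $\frac122^{-L/4}$ with probability at most $4\exp(-\gamma2^{L/2})$.

This difference is $O(L)$-Lipschitz in $s$. A grid of mesh $2^{-L}$ and the Borel–Cantelli lemma give a choice of the $\xi_j$ such that, for all large $j$,
$$|Y_j-mF_j|\le2^{-2^j/4}\qquad(|\sigma-1|\le\tfrac12,\ |t|\le2^{2^j}).\tag{7}$$

Let $|t|\ge t_0$, with $t_0$ large, and define $i$ by $2^{2^{i-1}}<|t|\le2^{2^i}$. By (7), $|Y_i|\le2^{-2^i/8}$. Put $\varepsilon_j=2^{-2^j/32}$. By (6), $|A_{i+2}|$ and $|F_{i+2}|$ are at most $|Y_i|\le\varepsilon_{i+2}$. If $j\ge i+2$ and $|A_j|,|F_j|\le\varepsilon_j$, then (7) gives $|Y_j|\le\varepsilon_j$, and (6) gives $|A_{j+1}|,|F_{j+1}|\le\varepsilon_j^2=\varepsilon_{j+1}$. Thus $|Y_j|\le\varepsilon_j$ for all $j\ge i+2$.

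Every interval of $5\cdot2^j$ integers contains a domain of length $2^j$. If $|V|\ge5\cdot2^{i+2}$, some maximal domain in $V$ has length $2^j>|V|/10$ with $j\ge i+2$, so $|Z_V|\le2^{-|V|/320}$. Otherwise $|V|<40\log_2|t|$, and the bound follows from $|Z_V|\le1$. ∎

We fix these $\xi_j$, which do not depend on $(c_a)$. Write $G=\sum_{\ell\ge0}G_\ell$, where $G_\ell$ accounts for the words with exactly $\ell$ letters $[d,e]$. The words in $G_0$ are $1^k$ and $0^a[b]1^k$, with probabilities $O(2^{-k})$ and $O(c_a2^{-k})$. So $G_0$ is bounded on $\sigma\ge3/4$.

**Lemma 13.** *There is $\delta\in(0,1/4)$ such that, for $\ell\ge1$, the series $G_\ell$ converges on $\sigma\ge3/4$ and satisfies*

*(i) $|G_\ell(s)|\le K|t|^{1/8}e^{-\gamma\ell}$ for $|\sigma-1|\le\delta$ and $|t|\ge t_0$;*

*(ii) $|G_\ell(1+it)|\le Ke^{-\gamma\ell t^2}$ for $|t|\le t_0$.*

PROOF. **Probability of a word.** Place the letters $[d,e]$ of $w$ in blocks $1,\dots,\ell$. The *skeleton* $\mathsf S$ of $w$ is obtained by erasing the zeros and forgetting the signs. It specifies an event $\Omega_{\mathsf S}$ on $\omega$, which fixes $v_2,\dots,v_\ell$, fixes $v_1$ or bounds it below, and bounds $v_{\ell+1}$ below.

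Let $V$ be $[1,\ell]$ if $w$ shows $b_\ell$, and $[1,\ell-1]$ otherwise. Among $e_1,\dots,e_\ell$, the number of signs that are not copies of earlier ones is
$$\Phi_\ell=\#\{1\le n\le\ell:\ Q_{v_n}\ge n\}.$$
Let $n_{\mathsf S}\le3\ell+1$ be the sum of $\ell$, $\Phi_\ell$ and the number of checks in $w$. This number and the domains contained in $V$ depend only on $\mathsf S$.

Given $\omega\in\Omega_{\mathsf S}$, an admissible choice of the signs of $w$ has probability
$$2^{-n_{\mathsf S}}\prod_{D_n\subset V}(1+b_n\theta_n).\tag{8}$$
To see this, consider the checks of $w$ whose domain is not contained in $V$, and take the one whose domain starts furthest to the left. The first sign $d$ of that domain is not shown in $w$ and occurs in no other factor. Averaging over it replaces $1+b_n\theta_n$ by $1$. Repeating this removes all such checks.

Now $\pi(w)$ is the product of $\beta^{-1}\mathbf P(\Omega_{\mathsf S})$, of (8), of a factor $p_a$ for each complete gap of $a$ zeros, and of a factor $c_a$ for each incomplete gap at an end. Therefore
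$$G_\ell(s)=\beta^{-s}\sum_{\mathsf S}\mathbf P(\Omega_{\mathsf S})^s\,C(s)^{i_{\mathsf S}}\,P(s)^{|V|}\,2^{(1-s)n_{\mathsf S}}Z_V(s),\tag{9}$$
where $i_{\mathsf S}\le2$ is the number of incomplete gaps.

**Proof of (i).** Consider the skeletons whose longest run of ones has length $k$. Each has $\mathbf P(\Omega_{\mathsf S})\le2^{-k}$. If $\ell\le2^i<2\ell$, then $\omega\bmod2^i$ determines all of $v_2,\dots,v_\ell$ except at most one. So there are $O(\ell(k+1)^3)$ such skeletons, and $\sum_{\mathsf S}\mathbf P(\Omega_{\mathsf S})^{3/4}=O(\ell)$. This gives convergence. Moreover $|P(s)|\le1+K\delta$ for $|\sigma-1|\le\delta$. Lemma 12 and (9) give (i) for small $\delta$.

**Proof of (ii).** Counting the possible ends gives $\sum_{\mathsf S}\mathbf P(\Omega_{\mathsf S})=\mathbf E[(v_1+2)(v_{\ell+1}+2)]\le K$. Hence $|G_\ell(1+it)|\le K|P(1+it)|^{\ell-1}$. Since $\log(3/2)/\log4$ is irrational,
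$$|P(1+it)|\le\big|2^{-1-it}+3^{-1-it}+12^{-1-it}\big|+\tfrac1{12}\le e^{-\gamma t^2}\qquad(|t|\le t_0).\qquad∎$$

By (i), $G$ extends holomorphically to $|\sigma-1|\le\delta$, $|t|\ge t_0$, where it is $O(|t|^{1/8})$. The words in $G_\ell$ have probability at most $2^{-\ell}$, and $G_\ell(1)\le K$. Hence $G(b)\le K/(b-1)$ for $1<b\le2$.

For $1<b\le1+\delta$, let $\Gamma$ be the polygonal path through $1-\delta-it_0$, $b-it_0$, $b+it_0$ and $1-\delta+it_0$. Put
$$f(y)=\frac1{2\pi i}\int_\Gamma G(s)e^{(s-1)y}\,\frac{ds}s.$$
This real smooth function does not depend on $b$. Taking $b=1+1/y$ shows that $f^{(r)}(y)=O(y)$ for $r\le3$ and large $y$.

In (2), replace the line by $\Gamma$ and two half-lines on $\sigma=1-\delta$. The half-lines contribute $O(x^{2-\delta})$, and $\Gamma$ contributes a primitive of $xf(\log x)$. Differencing with step $x^{1-\delta/2}$ gives
$$N_1(x)=xf(\log x)+O(x^{1-\delta/2}\log x).\tag{10}$$

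#### 4.2.3 The deficit

To estimate $f$, we use the measures $\nu_\ell=\sum_w\pi(w)\,\delta_{-\log\pi(w)}$, the sum being over the words in $G_\ell$.

These measures have a probabilistic description for $\ell\geq1$. Given the blocks, choose at random a factor whose letters $[d,e]$ are those of blocks $1,\dots,\ell$, as follows.

- Its first letter is a letter of $1^{v_1}[d_1,e_1]$, each with weight $1$, or $[b_0]$, with weight $C(1)$.
- Its last letter is a letter of $[b_\ell]1^{v_{\ell+1}}$, each with weight $1$, or $[d_\ell,e_\ell]$, with weight $C(1)$.

At an end of weight $C(1)$, add $a$ zeros with probability $c_a/C(1)$, independently. Let $I_\ell$ be $-\log\pi$ of the resulting word. The total weights at the two ends are $\alpha_1$ and $\alpha_{\ell+1}$, where $\alpha_n=v_n+\beta-1$ has mean $\beta$. Adding $a$ zeros at such an end multiplies $\pi$ by $c_a$, so
$$\nu_\ell=\beta^{-1}\,\mathbf E\big[\alpha_1\alpha_{\ell+1}\,\delta_{I_\ell}\big].\tag{11}$$

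We have $I_\ell\ge\ell\log2$, and we set $I_0=\Phi_0=0$. Call a quantity *negligible* if it is $O(y^{-B})$ for every $B$. By the Cauchy–Schwarz inequality, an event of negligible probability contributes negligible mass to (11).

**Lemma 14.** *Let $y^{1/10}\le k\le3y$. Outside an event of negligible probability, we have $v_n\le\log^2y$ for $1\le n\le3y+1$, and*
$$I_{\ell'}-I_\ell=(\ell'-\ell)H+(\Phi_{\ell'}-\Phi_\ell)\log2+O(k^{3/4})$$
*for all $0\le\ell\le\ell'\le3y$ with $\ell'-\ell\le k$.*

PROOF. The first assertion follows from $\mathbf P(v_n\ge i)=2^{-i}$.

Let $v^*=\max_{1\le n\le\ell+1}v_n$. The event $\Omega_{\mathsf S}$ contains the class of $\omega$ modulo $2^{v^*+1}$. At most $v^*$ indices $n\in[1,\ell]$ have a domain that leaves $[1,\ell]$, since there is at most one for each valuation. The formula for $\pi(w)$ thus shows that
$$I_\ell-\sum_{n=1}^\ell X_n-\Phi_\ell\log2$$
is $O(1+v^*)$, up to at most three end terms of the form $\pm\log p_{g_\ell}$ or $-\log c_a$. These terms have exponential tails, because $P(3/4)$ and $C(3/4)$ are bounded. So the difference is $O(\log^2y)$ for all $\ell\le3y$, outside an event of negligible probability.

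It remains to estimate sums of $X_n-H$ over at most $k$ consecutive indices. For the i.i.d. terms $-\log p_{g_n}$, use Bernstein's inequality. For the bounded terms $\log(1+b_n\theta_n)$, choose $2^i\asymp k^{1/3}$ and discard the indices with $v_n\ge i$. This changes the sum and its mean by $O(k^{2/3})$. Given $\omega$, the sums between consecutive discarded indices are i.i.d., of size $O(k^{1/3})$, with a law that does not depend on $\omega$. By Hoeffding's inequality, a deviation $Kk^{3/4}$ has probability $O(\exp(-\gamma k^{1/6}))$. A union bound over $\ell,\ell'$ finishes the proof. ∎

**Proposition 15.** *The function $\mu=1/h-f$ satisfies, for large $y$,*
$$\gamma y^{-1/50}\le\mu(y)\le Ky^{-1/50},\qquad|\mu'(y)|+|\mu''(y)|\le Ky^{-1/5}.$$

PROOF. Put $\psi(y)=e^{-y}N_1(e^y)$. Then $\psi=\sum_\ell\psi_\ell$, where $\psi_\ell(y)=\int_{u\le y}e^{u-y}\,\nu_\ell(du)$. By (10), $\psi-f$ is negligible.

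**Step 1. Derivatives.** Put $m_\ell=\ell H+(\mathbf E\Phi_\ell)\log2$. On each range $Q_{i-1}<n\le Q_i$, the indices counted by $\Phi$ are those with $v_n\ge i$, which form an arithmetic progression of difference $2^i$. Hence $\Phi_\ell=\mathbf E\Phi_\ell+O(\log(2+\ell))$. Lemma 14, with $k=3y$, gives $I_\ell=m_\ell+O(y^{3/4})$ for $\ell\le3y$, outside an event of negligible probability.

Call $\ell$ *central* if $|m_\ell-y|\le y^{4/5}$. There are $O(y^{4/5})$ central indices, all of order $y$. On $[y-1,y+1]$, the sum of the other $\psi_\ell$ is negligible. This follows from (11) for $1\le\ell\le3y$; the larger indices contribute nothing, and $\psi_0(y)=O(e^{-y/4})$.

Let $u_\varepsilon$ be a fixed smooth probability density rescaled to $[-\varepsilon,\varepsilon]$, with $\varepsilon=y^{-2}$. The Fourier transform of $\psi_\ell$ is $G_\ell(1+it)/(1+it)$. By Lemma 13, for $r=1,2$,
$$\|(\psi_\ell*u_\varepsilon)^{(r)}\|_\infty\le K/\ell+K\varepsilon^{-3}e^{-\gamma\ell}.$$
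Summing over central indices gives $(f*u_\varepsilon)^{(r)}(y)=O(y^{-1/5})$. Since $f^{(r+1)}=O(y)$, this differs from $f^{(r)}(y)$ by $O(1/y)$.

**Step 2. Size.** Let $W=\lceil y^{1/10}\rceil$ and $\nu=\sum_\ell\nu_\ell$. As $\nu=d\psi+\psi\,dy$, Step 1 gives
$$\nu((y,y+W])=Wf(y)+O(1).\tag{12}$$
On the other hand, by (11),
$$\nu((y,y+W])=\beta^{-1}\mathbf E\Big[\alpha_1\sum_{1\le\ell\le2y}\alpha_{\ell+1}\mathbf 1_{\{y<I_\ell\le y+W\}}\Big]+O(1).\tag{13}$$

We work on the event given by Lemma 14 for both $k=2W$ and $k=3y$. Let $\ell_0$ be the first index with $I_{\ell_0}>y$. Then $\gamma y\le\ell_0\le2y$ and $I_{\ell_0}=y+O(W^{3/4})$.

For $n\asymp y$, the condition $Q_{v_n}\ge n$ compares $2^{v_n}$ with a threshold of order $y^{1/50}$. Hence, for $0\le j\le2W$,
$$\gamma jy^{-1/50}-1\le\Phi_{\ell_0+j}-\Phi_{\ell_0}\le Kjy^{-1/50}+1,$$
and consequently
$$j(H+\gamma y^{-1/50})-KW^{3/4}\le I_{\ell_0+j}-y\le j(H+Ky^{-1/50})+KW^{3/4}.$$
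For $j>2W$, repeated use of Lemma 14 and the inequality $2H\geq 2\log 2>1$ give $I_{\ell_0+j}>y+W$.

The set of indices counted in (13) therefore contains an interval, and is contained in an interval, with respective lengths
$$\frac W{H+Ky^{-1/50}}-O(W^{3/4})\qquad\text{and}\qquad\frac W{H+\gamma y^{-1/50}}+O(W^{3/4}).$$
The sum of the $\alpha_n$ over such an interval is $\beta$ times its length, up to $O(\log^2y)$, as one sees by counting multiples of each power of $2$.

Since $\mathbf E\alpha_1=\beta$, comparison of (12) and (13) gives
$$\frac\beta{H+Ky^{-1/50}}-Ky^{-1/40}\le f(y)\le\frac\beta{H+\gamma y^{-1/50}}+Ky^{-1/40}.$$
As $\beta/H=1/h$, the bounds on $\mu$ follow. ∎

#### 4.2.4 Choice of the runs of zeros

PROOF OF THEOREM 11. For $(c_a)\in\mathcal P$, put $M(x)=x\mu(\log x)$ and $\rho=1/M^{-1}$. By Proposition 15 and Lemma 3, $\rho$ is defined, decreasing and convex on a half-line that does not depend on $(c_a)$. Moreover, $\rho(u)=o(1/u)$ and $\rho'(u)=o(1/u^2)$, uniformly on $\mathcal P$.

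Fix a large $a_0$. Define a new sequence by $c'_a=c_a$ for $a\le3$, and
$$c'_a=\beta\big(\rho(a)-\rho(a+1)\big)\quad(a\ge a_0),\qquad c'_a=c'_{a_0}\quad(4\le a<a_0).$$
The estimates on $\rho$ show that $(c'_a)\in\mathcal P$.

This map of $\mathcal P$ into itself is continuous. Indeed $\beta$, $H$, $C(s)$ and $P(s)$ are continuous in $(c_a)$ by dominated convergence. By (9) and the uniform bounds on $\Gamma$, so is $f(y)$ for each $y$. The functions $M$ are continuous and strictly increasing, so $\rho(a)$ is continuous in $(c_a)$ too.

The Schauder–Tychonoff theorem gives a fixed point. For it, (5) reads $\pi(0^n)=\rho(n)$ for $n\ge a_0$. Hence
$$N_0(x)=M(x)+O(1)=x/h-xf(\log x)+O(1).$$
Adding (10), we obtain $N(x)=x/h+O(x^{1-\delta/2}\log x)$. ∎

## 5 Some remarks and open problems

### 5.1 Dynamical sources

Reversal of words does not change $\Lambda$. The construction of [4, Section 3.2] therefore turns each example into a Lebesgue-preserving interval map, with countably many affine pieces and the same Dirichlet series. The first map has two monotone branches, and its series has a single pole. The second gives a strongly tame source.

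### 5.2 Other context trees

The ruler has null transitions, and we have not studied the uniqueness of its stationary law. We do not know whether a binary VLMC with positive transition probabilities can be strongly tame. By Theorem 5, these probabilities could not be bounded away from $0$.

Theorem 5 does not exclude a pole-free strip with faster than polynomial growth. We do not know whether a VLMC with transition probabilities bounded away from $1$ can have one. A comb cannot, by Theorem 6(ii).

Finally, both examples rely on random choices and on a fixed point theorem. It would be interesting to find explicit data with the same properties.
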